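# Minimal-Norm Boundary Control of the Wave Equation via Physics-Informed Networks: Dimension-Independent Rates on Cubes and Balls

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the approximation of the minimal $L^2$-norm Dirichlet control of the linear wave equation by physics-informed networks. For a loss that includes the optimality condition, the errors in control and state are bounded by training, quadrature and data errors. On convex domains satisfying the multiplier condition, the constant is explicit and does not involve the dimension $d$. On the unit cube and the unit ball ($d\ge3$), for control times above the geometric threshold and data in a Barron-type class, networks built from $O(m)$ eigenmodes reach an error $O(m^{-\alpha})$. They are computed in time polynomial in $d$ and $m$, and $O(m\log m)$ suitably drawn collocation points suffice. The exponent $\alpha>0$ and the error constant are independent of $d$ when the ratio of the control time to the threshold is fixed. As a consequence, for Barron data on these domains, tanh networks of size polynomial in $d/\varepsilon$ approximate the control and the state to accuracy $\varepsilon$.

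**Keywords** Exact controllability · Physics-informed neural networks · Error estimates · Curse of dimensionality

**Mathematics Subject Classification** 93B05 · 35L05 · 65M15 · 68T07

## 1 Introduction

The Hilbert Uniqueness Method (HUM) of Lions [20] characterizes the control of minimal $L^2$-norm that drives a wave to rest. Finite element and spectral approximations of this control are well developed [4, 14, 19], but their number of unknowns grows exponentially with the spatial dimension $d$.

To address this difficulty, García-Cervera, Kessler and Periago [13] proposed to use physics-informed neural networks (PINNs) [28]. Their main result, [13, Theorem 3.1], bounds the error in the control by a constant $C(d)$ times the sum of training and quadrature errors, assuming a $C^2$ solution. They leave open whether such estimates break the curse of dimensionality, and how to estimate the training error. There is also a third issue. Their loss vanishes on every smooth controlled trajectory, so it cannot single out the minimal-norm control, and the estimate cannot hold for arbitrary networks (Sect. 4.1).

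Several recent papers continue this line. Kurbanov, Phung and Tran [18] analyze a weighted PINN for semilinear equations with internal and bilinear controls. Nguyen, Tran and Tu [25] certify exact controls of Galerkin systems. The closest result is due to Nguyen Gia Hien [24], who bounds a posteriori the distance from a neural control to the minimal-norm interior control. The rates in [24] are conditional on a hypothesis about the optimizer. As far as we know, no rate independent of $d$ has been proved for a minimal-norm wave control.

For forward problems, such rates are available for data in classes of the kind introduced by Barron [2]. See [5, 21, 32] for elliptic problems on the cube and [6] for the Cauchy problem for waves.

The goal of this paper is to obtain such rates for the control problem. We prove three results.

- Theorem 3.1 is a corrected form of the estimate of [13], for a loss with an adjoint network. It allows data in $L^2\times H^{-1}$ and needs no regularity of the solution. On convex domains satisfying the multiplier condition, its constant does not involve $d$.
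- Theorem 3.2 is the main result. It concerns unit cubes, unit balls of dimension at least three, and their products, for any time above the multiplier threshold. For data with $\ell^p$-summable eigenfunction coefficients, it bounds the training and generalization errors by $Cm^{-\alpha}$, where $\alpha=1/p-1/2$ lies in an explicit range and $C$ is independent of $d$. The networks have $O(m)$ hidden units built from eigenfunctions, and an explicit algorithm finds them.
- Corollary 3.1 deduces that tanh networks of polynomial size approximate the control and the state. It covers sine Barron data on the cube and Barron's original class on the ball.

The first result follows from standard HUM arguments. The second rests on two observations. Applying the scaling field $x\cdot\nabla+t\partial_t$ of Morawetz [23] to the adjoint state produces the controlled state, up to a free wave. Moreover, the HUM operator is invertible on $\ell^p$ for some $p<2$, uniformly in $d$. The latter is a counterpart of the preservation of Sobolev regularity proved for smoothly weighted controls in [11, 12].

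Several tools are borrowed. Interpolation near $p=2$ goes back to Meyers [22]. The use of $\ell^p$-summability and thresholded iterations follows [7, 8], and the sampling rule is that of [9].

## 2 Problem Setup and Description of the Algorithm

Let $\Omega\subset\mathbb R^d$ be a bounded domain, either convex or of class $C^2$, with outer normal $\nu$. Its boundary is split into disjoint parts $\Gamma_D$ and $\Gamma_C$. The products of $\Omega,\partial\Omega,\Gamma_D,\Gamma_C$ with $(0,T)$ are denoted by $Q_T,\Sigma,\Sigma_D,\Sigma_C$. We write $\Box=\partial_t^2-\Delta$, and $\omega_{\min}^2$ is the first Dirichlet eigenvalue. Unlabeled norms are $L^2$-norms. The space $H_0^1(\Omega)$ carries the norm $\|\nabla\cdot\|$, and $H=L^2(\Omega)\times H^{-1}(\Omega)$.

### 2.1 Wave Equation

Given $Y^0=(y^0,y^1)\in H$, a null control is a function $u\in L^2(\Sigma_C)$ such that $Y=(y,y_t)$ satisfies

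$$\Box y=0\ \text{ in }Q_T,\quad y=0\ \text{ on }\Sigma_D,\quad y=u\ \text{ on }\Sigma_C,\quad Y(0)=Y^0,\quad Y(T)=0.\tag{1}$$

A *free wave* is a finite-energy solution of $\Box\varphi=0$ that vanishes on $\Sigma$. The quantity $\|\varphi\|_E^2=\|\nabla\varphi(t)\|^2+\|\varphi_t(t)\|^2$ is constant in time. We assume that, for some $a,b>0$, all free waves satisfy

$$a\|\varphi\|_E\le\|\partial_\nu\varphi\|_{L^2(\Sigma_C)},\qquad\|\partial_\nu\varphi\|_{L^2(\Sigma)}\le b\|\varphi\|_E.\tag{2}$$

We set $\kappa=b/a\ge1$. On smooth domains, (2) follows from the geometric control condition [1].

Solutions are understood by transposition [20]. For $Z=(z,z_t)$, put $[Z,\varphi]=\langle z_t,\varphi\rangle-(z,\varphi_t)$. Then, for every free wave $\varphi$,

$$[Z,\varphi](s)=[Z,\varphi](0)+\int_0^s\langle\Box z,\varphi\rangle\,dt-\int_0^s\!\!\int_{\partial\Omega}z\,\partial_\nu\varphi.\tag{3}$$

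For $z\in C^2(\overline{Q_T})$ this is Green's formula. The supremum of $[Z,\varphi](s)$ over $\|\varphi\|_E=1$ equals $\|Z(s)\|_H$.

By (2), the traces $\partial_\nu\varphi|_{\Sigma_C}$ of free waves form a closed subspace $X\subset L^2(\Sigma_C)$. By (3), the null controls form a coset of $X^\perp$, so the one of minimal norm lies in $X$. From now on, $u$ denotes this control and $y$ its state. The method has four steps.

**Step 1: Networks** We use scalar networks $\hat y,\hat\varphi\in C^2(\overline{Q_T})$ for the state and the adjoint state. We require $\hat\varphi=0$ on $\Sigma$, which can be imposed by a factor vanishing on $\partial\Omega$. Two vector fields $\hat\eta_0,\hat\eta_T\in C^1(\overline\Omega;\mathbb R^d)$ serve to measure velocities in $H^{-1}$, as in functional a posteriori estimates [29]. We put $\hat Y=(\hat y,\hat y_t)$ and $\hat u=\hat y|_{\Sigma_C}$.

**Step 2: Training Dataset** We choose quadrature rules with positive weights on $Q_T$, $\Sigma_D$, $\Sigma_C$ and $\Omega$, and write $\|\mathcal R\|_N^2=\sum_jw_j|\mathcal R(x_j)|^2$. The data are replaced by a continuous pair $\tilde Y^0=(\tilde y^0,\tilde y^1)$, which may be $Y^0$ itself if $Y^0$ is continuous.

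**Step 3: Loss Function** The loss is $\mathcal L=\sum_{i=1}^6\|\mathcal R_i\|_N^2$, where

$$\begin{aligned}
\mathcal R_1&=\sqrt T\,\omega_{\min}^{-1}\,\Box\hat y&&\text{in }Q_T,\\
\mathcal R_2&=b\,\hat y&&\text{on }\Sigma_D,\\
\mathcal R_3&=\big(\hat y(0)-\tilde y^0,\ \hat\eta_0,\ \omega_{\min}^{-1}(\hat y_t(0)-\tilde y^1-\operatorname{div}\hat\eta_0)\big)&&\text{in }\Omega,\\
\mathcal R_4&=\big(\hat y(T),\ \hat\eta_T,\ \omega_{\min}^{-1}(\hat y_t(T)-\operatorname{div}\hat\eta_T)\big)&&\text{in }\Omega,\\
\mathcal R_5&=b\,(\hat y-\partial_\nu\hat\varphi)&&\text{on }\Sigma_C,\\
\mathcal R_6&=b^2\sqrt T\,\Box\hat\varphi&&\text{in }Q_T.
\end{aligned}$$

With $\hat\eta_0=\hat\eta_T=0$, the first four terms form the loss of [13], up to weights. The last two express optimality, as in indirect PINNs [33].

**Step 4: Training Process** The loss is decreased over the network parameters $\theta$. For any $\theta$, optimal or not, we define

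$$\mathcal E_{\rm train}=\mathcal L^{1/2},\qquad\mathcal E_{\rm gener}=b\,\|u-\hat u\|_{L^2(\Sigma_C)}+\max_{0\le t\le T}\|Y(t)-\hat Y(t)\|_H.$$

By (2) and (3), $\|Y^0\|_H\le b\|u\|$. Hence $\mathcal E_{\rm gener}/\|Y^0\|_H$ bounds the relative error in the control.

### 2.2 Cubes, Balls and Their Products

By a *product domain* we mean $\Omega=\Omega_1\times\dots\times\Omega_n$, where each $\Omega_j\subset\mathbb R^{d_j}$ is either $(0,1)$ or a unit ball with $d_j\ge3$. The set $\Gamma_D$ consists of the faces $x_j=0$ of the interval factors. Thus

$$x\cdot\nu=0\ \text{ on }\Gamma_D,\qquad x\cdot\nu=1\ \text{ on }\Gamma_C.\tag{4}$$

We take $T=2\tau\sqrt n$ with $\tau>1$. The threshold $2\sqrt n$ equals $2\sqrt d$ for the cube and $2$ for the ball. In both cases it is the supremum of the lengths of rays that avoid $\Gamma_C$.

The normalized Dirichlet eigenfunctions of a factor are labeled by a *radial index* $i\ge1$ and, for a ball, a spherical harmonic. We denote the eigenvalue by $s^2$.

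- On $(0,1)$, $e=\sqrt2(-1)^i\sin(sx)$ with $s=i\pi$. Here we set $\mu=1/2$ and $\Psi=1$.
- On a ball, $e$ is a multiple of $|x|^{1-d_j/2}J_\mu(s|x|)\Psi(x/|x|)$. Here $\Psi$ runs over any fixed orthonormal basis of real spherical harmonics, $\mu=\deg\Psi+d_j/2-1$, and $s$ is the $i$-th positive zero of $J_\mu$.

By Rellich's identity, signs can be chosen so that $\partial_\nu e=\sqrt2\,s\Psi$ on $|x|=1$. Since $\mu\ge1/2$, the first zero of $J_\mu$ is at least $\max\{\mu,\pi\}$ [31, Chap. XV]. The function $w=\sqrt rJ_\mu(r)$ solves $w''+(1-(\mu^2-\frac14)r^{-2})w=0$. The coefficient is at most $1$, and at least $3/4$ for $r\ge2\mu$. By Sturm comparison, consecutive values of $s$ differ by at least $\pi$, and

$$\max\{\mu,\pi i\}\le s\le2\mu+4i.\tag{5}$$

Tensor products give an orthonormal eigenbasis $(e_k)$ on $\Omega$, with eigenvalues $\omega_k^2=\sum_js_j(k)^2$. A *$j$-line* is the set of indices obtained from one index by varying only its $j$-th radial index.

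We identify $Z=(z^0,z^1)\in H$ with the sequence

$$z_k=(z_k',z_k'')=\big((z^0,e_k),\ \omega_k^{-1}\langle z^1,e_k\rangle\big)\in\mathbb R^2,$$

and put $\|Z\|_p=(\sum_k|z_k|^p)^{1/p}$. Then $\|Z\|_2=\|Z\|_H$, and $\|Z\|_p\le\|Z\|_1$. On the cube, $\|\cdot\|_1$ is a sine Barron norm as in [5, 32], taken with orthonormal sines. The sequence of $Y^0$ is denoted by $f$. The free evolution

$$(U(t)z)_k=\big(z_k'\cos\omega_kt+z_k''\sin\omega_kt,\ -z_k'\sin\omega_kt+z_k''\cos\omega_kt\big)$$

preserves supports and all the norms $\|\cdot\|_p$.

**Networks** Let $M=x\cdot\nabla+\frac{d-1}2$. For finitely supported sequences $\theta=(v,g)$, set

$$\hat\varphi=\frac1T\sum_k\frac{(U(t)v)_k''}{\omega_k}\,e_k,\qquad\hat y=(M+t\partial_t)\hat\varphi+\sum_k(U(t)g)_k'\,e_k.\tag{6}$$

The active indices are the hidden parameters, and $v_k,g_k$ are the output weights. On the cube, (6) is a network of sine and product units.

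**Choice of the Hidden Units** Define

$$A_{lk}=\frac{(Me_k,e_l)}{\omega_k},\qquad Kz=\frac1T(Az'',A^\top z'),\qquad B=U(-T)KU(T)-K.$$

The entries of $A$ are given explicitly in (13) below. Let $A_L$ retain those whose radial indices differ by at most $L$, and define $K_L$ and $B_L$ accordingly. Let $S_m$ keep $m$ entries of largest modulus of a sequence. Starting from $v^0=0$, compute

$$v^{\ell+1}=S_m(S_mf+B_Lv^\ell)\quad(0\le\ell<J),\qquad g^J=S_m(S_mf-K_Lv^J).\tag{7}$$

Here $J=\lceil\log(2m)/\log\tau\rceil$ and $L=\lambda m$, where the integer $\lambda$ is fixed in Theorem 3.2. Put $\theta^J=(v^J,g^J)$. Let $\Lambda$ be the union of the supports of $S_mf$, $v^J$ and $g^J$, so that $|\Lambda|\le3m$.

**Loss for the Output Weights** Take $\tilde Y^0=S_mf$ and $\theta$ supported in $\Lambda$. Put $\omega_\Lambda=\max_{k\in\Lambda}\omega_k$ and $L_1=\lceil m\,\omega_\Lambda^2/\omega_{\min}^2\rceil$. Let $\Pi$ be the projection onto those $e_l$ for which $l$ lies on a line through some $k\in\Lambda$, within radial distance $L_1$ of $k$. With $\Delta^{-1}$ the Dirichlet inverse, set

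$$\hat\eta_0=\nabla\Delta^{-1}\Pi(\hat y_t(0)-\tilde y^1),\qquad\hat\eta_T=\nabla\Delta^{-1}\Pi\,\hat y_t(T).$$

These are finite sums. Both $\mathcal R_3$ and $\mathcal R_4$ belong to the space

$$V=\big\{\big(z^0,\ \nabla\Delta^{-1}\Pi z^1,\ \omega_{\min}^{-1}(I-\Pi)z^1\big):\ z^0,z^1\in\operatorname{span}\{e_k,Me_k:k\in\Lambda\}\big\},\tag{8}$$

whose dimension is at most $12m$. Minimizing $\mathcal L$ over $\theta$ is a linear least-squares problem.

## 3 Estimates on Generalization and Training Errors

### 3.1 Quadrature Errors

We define

$$\mathcal E_{\rm quad}=\Big|\mathcal L-\sum_{i=1}^6\|\mathcal R_i\|^2\Big|^{1/2}.$$

If the $i$-th rule integrates $|\mathcal R_i|^2$ with error $C_iN_i^{-\alpha_i}$, as assumed in [13], then $\mathcal E_{\rm quad}\le\sum_iC_i^{1/2}N_i^{-\alpha_i/2}$. The constants $C_i$ can grow exponentially with $d$, even for Monte Carlo rules (Sect. 4.2). The following rule of Cohen and Migliorati [9] avoids this.

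**Lemma 3.1** *Let $V$ be a space of continuous vector-valued functions on $\overline\Omega$, with $L^2$-orthonormal basis $E_1,\dots,E_D$. Draw $N$ independent nodes with density $\rho=D^{-1}\sum_i|E_i|^2$, and take $w_j=1/(N\rho(x_j))$. With probability at least $1-2De^{-N/(10D)}$,*

$$\tfrac12\|\mathcal R\|^2\le\|\mathcal R\|_N^2\le\tfrac32\|\mathcal R\|^2\qquad\text{for all }\mathcal R\in V.\tag{9}$$

*Proof* The matrices $\big(E_i(x_j)\cdot E_l(x_j)/\rho(x_j)\big)_{i,l}$ are independent and positive semidefinite, with mean $I$ and trace $D$. By the matrix Chernoff inequality [30, Theorem 1.1], the spectrum of their average leaves $[\frac12,\frac32]$ with probability at most $2De^{-cN/D}$, where $c=\frac32\log\frac32-\frac12>\frac1{10}$. □

### 3.2 General Domains

We first record the constants given by the multiplier method, in Komornik's form [17].

**Lemma 3.2** *Let $\Omega$ be convex, contain a ball of radius $r$, and lie in the ball $B(0,R)$. Assume that $x\cdot\nu\le0$ on $\Gamma_D$, that $x\cdot\nu\le h$ on $\Gamma_C$, and that $T>2R$. Then (2) holds with*

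$$a^2=(T-2R)/h,\qquad b^2=(T+4R)/r.$$

*Moreover, $\omega_{\min}\ge d/(2R)$, and $\|Mw\|\le R\|\nabla w\|$ for $w\in H_0^1(\Omega)$.*

*Proof* Integration by parts gives $2(x\cdot\nabla w,w)=-d\|w\|^2$. Hence $d\|w\|\le2R\|\nabla w\|$, and

$$\|Mw\|^2=\|x\cdot\nabla w\|^2-\tfrac{d^2-1}4\|w\|^2\le R^2\|\nabla w\|^2.$$

Let $\varphi$ be a finite sum of eigenmodes, which belong to $H^2(\Omega)$ by convexity [15]. The multiplier identity [17, 20] reads

$$\int_\Sigma(x\cdot\nu)|\partial_\nu\varphi|^2=T\|\varphi\|_E^2+2\big[(\varphi_t,M\varphi)\big]_0^T.$$

The last term has modulus at most $2R\|\varphi\|_E^2$, which gives $a$. Now move the origin to the center of the inner ball. Then $x\cdot\nu\ge r$ and $|x|\le2R$, and the same identity gives $b$. Both inequalities extend by density. □

**Theorem 3.1** *Assume (2) and let $Y^0\in H$. All networks as in Step 1 satisfy*

$$\mathcal E_{\rm gener}\le9\kappa\,(\mathcal E_{\rm train}+\mathcal E_{\rm quad})+3\kappa\,\|Y^0-\tilde Y^0\|_H.\tag{10}$$

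*Under the assumptions of Lemma 3.2, one may take $\kappa^2=\dfrac hr\,\dfrac{T+4R}{T-2R}$ in every dimension.*

*Proof* Put

$$\begin{aligned}
\mathcal F&=\|\hat Y(0)-Y^0\|_H+\|\hat Y(T)\|_H+\|\Box\hat y\|_{L^1(0,T;H^{-1})}+b\|\hat y\|_{L^2(\Sigma_D)},\\
\mathcal G&=b\|\hat u-\partial_\nu\hat\varphi\|_{L^2(\Sigma_C)}+b^2\|\Box\hat\varphi\|_{L^1(0,T;L^2)}.
\end{aligned}$$

We split $u-\hat u$ with the orthogonal projection $P_X$ onto $X$. A related splitting is used in [24].

Apply (3) to $z=y-\hat y$ with $s=T$. For every free wave,

$$\Big|\int_{\Sigma_C}(u-\hat u)\,\partial_\nu\varphi\Big|\le\mathcal F\|\varphi\|_E\le\frac{\mathcal F}a\|\partial_\nu\varphi\|_{L^2(\Sigma_C)}.$$

Therefore $b\|P_X(u-\hat u)\|\le\kappa\mathcal F$.

Next, let $\varphi$ be the free wave with the same initial data as $\hat\varphi$. By Duhamel's formula, $\hat\varphi-\varphi$ is a superposition of free waves started at times $s$ from $(0,\Box\hat\varphi(s))$. Minkowski's inequality and (2) give

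$$\|\partial_\nu(\hat\varphi-\varphi)\|_{L^2(\Sigma)}\le b\|\Box\hat\varphi\|_{L^1(0,T;L^2)}.$$

Since $u\in X$, we get $b\|(I-P_X)(u-\hat u)\|=b\operatorname{dist}(\hat u,X)\le\mathcal G$.

Finally, (3) at an arbitrary time $s$ gives $\|Y(s)-\hat Y(s)\|_H\le\mathcal F+b\|u-\hat u\|$. Altogether,

$$\mathcal E_{\rm gener}\le(2\kappa+1)\mathcal F+2\mathcal G\le3\kappa(\mathcal F+\mathcal G).\tag{11}$$

For any function $\zeta$ and field $\eta$, we have $\|\zeta\|_{H^{-1}}\le\|\eta\|+\omega_{\min}^{-1}\|\zeta-\operatorname{div}\eta\|$. Hence

$$\mathcal F+\mathcal G\le\|Y^0-\tilde Y^0\|_H+\|\mathcal R_1\|+\|\mathcal R_2\|+\sqrt2\big(\|\mathcal R_3\|+\|\mathcal R_4\|\big)+\|\mathcal R_5\|+\|\mathcal R_6\|.$$

By the Cauchy–Schwarz inequality, the residual terms sum to at most $\sqrt8(\mathcal E_{\rm train}+\mathcal E_{\rm quad})$. This proves (10). □

*Remark 3.1* In the setting of Lemma 3.2, the weights in the loss are bounded in terms of $T$, $R$ and $r$. So the constant remains free of $d$ if all weights are set to one.

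### 3.3 Product Domains

On a product domain, Lemma 3.2 applies with $R=\sqrt n$, $h=1$ and $r=1/2$. We use the resulting $a$ and $b$, so that

$$\kappa^2=\frac{2(\tau+2)}{\tau-1}.$$

The first lemma reduces the control problem to the equation $v=f+Bv$.

**Lemma 3.3** *For the networks (6), the residuals $\mathcal R_1,\mathcal R_2,\mathcal R_5,\mathcal R_6$ vanish, and*

$$\hat Y(0)-Y^0=Kv+g-f,\qquad U(-T)\hat Y(T)=(Kv+g-f)+(f+Bv-v).\tag{12}$$

*Proof* The function $\hat\varphi$ and the last sum in (6) are free waves. Since $\Box(M+t\partial_t)=(M+t\partial_t+2)\Box$, we have $\Box\hat y=0$. On $\Sigma$ we have $\hat y=(x\cdot\nu)\partial_\nu\hat\varphi$. The first claim now follows from (4).

Let $w=U(t)v$. Then $\hat\varphi_t=-T^{-1}\sum_kw_k'e_k$, and the sequence of $(\hat\varphi_t,\hat\varphi_{tt})$ is $-w/T$. Integration by parts gives $((M+1)e_k,e_l)=-(e_k,Me_l)$. Hence the sequence of $(M\hat\varphi,(M+1)\hat\varphi_t)$ is $Kw$, and

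$$\hat Y(t)=(K-t/T)\,U(t)v+U(t)g.$$

Evaluating at $t=0$ and $t=T$ gives (12). □

We write $q^*=q/(q-1)$. For operators, $\|\cdot\|_q$ is the norm on complex $\ell^q$. The next lemma is a classical transference of the Hilbert transform, included for its constant.

**Lemma 3.4** *Let $1<q\le2$, and let real numbers $t_i$ satisfy $t_{i+1}-t_i\ge1$. The matrix with entries $1/(t_i-t_l)$ for $i\ne l$, and zero diagonal, has norm at most $2q^*+1$ on $\ell^q$.*

*Proof* The operator $F\mapsto\mathrm{p.v.}\int F(\sigma)(t-\sigma)^{-1}d\sigma$ has norm $\pi\cot(\pi/(2q^*))\le2q^*$ on $L^q(\mathbb R)$ [26]. Apply it to step functions on the disjoint unit intervals centered at the $t_i$, and average over the same intervals. The resulting matrix has norm at most $2q^*$ and zero diagonal. Its other entries are $\beta(t_i-t_l)$, where $\beta$ is odd and

$$\beta(t)=\int_{-1}^1\frac{1-|\sigma|}{t+\sigma}\,d\sigma=\sum_{j\ge0}\frac{t^{-2j-1}}{(j+1)(2j+1)}\qquad(t\ge1).$$

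Thus $|\beta(t)-1/t|\le(2\log2-1)|t|^{-3}$ for $|t|\ge1$. The difference of the two matrices has absolute row and column sums at most $2(2\log2-1)\sum_{j\ge1}j^{-3}<1$. Schur's test completes the proof. □

The following estimate is the key step. Define

$$\alpha_*(\tau)=\begin{cases}\frac1{12}\log_2\tau,&1<\tau\le8,\\[2pt]\frac12-\frac2\tau,&\tau>8.\end{cases}$$

**Lemma 3.5** *On every product domain, the following statements hold.*

1. *$\|K\|_2\le1/(2\tau)$, and $\|K\|_q\le q^*/\tau$ for $1<q\le2$.*
2. *$\|(A-A_L)z\|_q\le C_q\sqrt n\,L^{-1/q^*}\|z\|_1$ and $\|(K-K_L)z\|_q\le C_qL^{-1/q^*}\|z\|_1$ for $1<q\le2$, where $C_q$ depends only on $q$.*
3. *If $0<\alpha<\alpha_*(\tau)$ and $1/p=1/2+\alpha$, then $\|B\|_p\le2\|K\|_p\le\vartheta$ for some $\vartheta=\vartheta(\tau,\alpha)<1$.*

*Proof* Lemma 3.2 gives $\|A\|_2\le\sqrt n$, and hence $\|K\|_2\le1/(2\tau)$.

To compute $A$, write $M=\sum_jM_j-\frac12$ with $M_j=x_j\cdot\nabla_j+d_j/2$. Each $M_j$ is skew-symmetric on $H_0^1$, acts on one factor, and preserves the spherical harmonic. Let $e,\tilde e$ be eigenfunctions of that factor with the same $\Psi$ and with frequencies $s\ne\tilde s$. We have $-\Delta M_je=s^2M_je+2s^2e$, so Green's formula gives

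$$(s^2-\tilde s^2)(M_je,\tilde e)=\int_{\partial\Omega_j}(x_j\cdot\nu)\,\partial_\nu e\,\partial_\nu\tilde e=2s\tilde s.$$

Thus $A_{lk}=0$ unless $k$ and $l$ lie on a common line. For $l\ne k$ on a $j$-line, with $s=s_j(k)$ and $\tilde s=s_j(l)$,

$$A_{lk}=\frac s{\omega_k}\Big(\frac1{s-\tilde s}-\frac1{s+\tilde s}\Big),\qquad A_{kk}=-\frac1{2\omega_k}.\tag{13}$$

Since $\omega_k^2-\omega_l^2=s^2-\tilde s^2$, we also have

$$A_{kl}=-A_{lk}-\frac s{\omega_k}\cdot\frac{2\tilde s}{\omega_l(\omega_k+\omega_l)},\qquad0\le\frac{2\tilde s}{\omega_l(\omega_k+\omega_l)}\le\frac2{s+\tilde s}.$$

So the off-diagonal $(l,k)$ entries of both $A$ and $A^\top$ have the form

$$\frac s{\omega_k}\Big(\pm\frac1{s-\tilde s}+\epsilon_{lk}\Big),\qquad|\epsilon_{lk}|\le\frac1{s+\tilde s},\tag{14}$$

with the plus sign for $A$ and the minus sign for $A^\top$.

Apart from its diagonal, each of these matrices is therefore a sum $\sum_jG_jW_j$. Here $W_j=\operatorname{diag}(s_j(k)/\omega_k)$, and $G_j$ acts separately on each $j$-line by the bracket in (14). Hilbert's inequality [16, Chap. IX] states that the matrix $(1/(i+l))_{i,l\ge1}$ has norm $\pi/\sin(\pi/q)\le\pi q^*/2$ on $\ell^q$. Together with (5), the gap condition and Lemma 3.4, it gives

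$$\|G_j\|_q\le\frac{2q^*+1}\pi+\frac{q^*}2.$$

Since $\sum_j(s_j(k)/\omega_k)^2=1$, two applications of Hölder's inequality give

$$\sum_j\|W_jz\|_q\le n^{1-1/q}\Big(\sum_k|z_k|^q\sum_j\frac{s_j(k)^q}{\omega_k^q}\Big)^{1/q}\le n^{1-1/q}\,n^{1/q-1/2}\|z\|_q=\sqrt n\,\|z\|_q.$$

Adding the diagonal and using $q^*\ge2$, we obtain

$$\|A\|_q,\ \|A^\top\|_q\le\sqrt n\Big(\frac{2q^*+1}\pi+\frac{q^*}2+\frac1{2\pi}\Big)\le\sqrt2\,q^*\sqrt n.$$

The same Hölder argument gives $\|z'\|_q+\|z''\|_q\le\sqrt2\|z\|_q$. Hence $\|K\|_q\le2q^*\sqrt n/T=q^*/\tau$, which proves statement 1.

If the radial indices differ by $i$, the entry (14) has modulus at most $2s/(\pi i\omega_k)$. Also $\sum_js_j(k)/\omega_k\le\sqrt n$. So every column of $A-A_L$, and of its transpose, has $\ell^q$-norm at most $\sqrt n\,(2\sum_{i>L}i^{-q})^{1/q}$. This proves statement 2.

Since $U(t)$ is an isometry, $\|B\|_p\le2\|K\|_p$. If $\tau>8$, then $1/p^*=1/2-\alpha>2/\tau$, and we take $\vartheta=2p^*/\tau$. If $\tau\le8$, then $\alpha<1/4$. In this case we interpolate between $2\|K\|_2\le1/\tau$ and $2\|K\|_{4/3}\le8/\tau$, with parameter $4\alpha$. The Riesz–Thorin theorem for $\mathbb C^2$-valued sequences [3, Theorem 5.1.2] gives $2\|K\|_p\le8^{4\alpha}/\tau<1$. □

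We can now prove the main result.

**Theorem 3.2** *Let $\tau>1$, $0<\alpha<\alpha_*(\tau)$ and $1/p=1/2+\alpha$. There are positive constants $\lambda,C,c$, depending only on $\tau$ and $\alpha$, with the following properties. Let $\Omega\subset\mathbb R^d$ be a product domain with $n$ factors, let $T=2\tau\sqrt n$, let $0<\|Y^0\|_p<\infty$, and let $m\ge1$.*

*(i) The network (6) with the parameters $\theta^J$ from (7) satisfies*

$$\mathcal E_{\rm gener}\le Cm^{-\alpha}\|Y^0\|_p.$$

*Given $S_mf$, these parameters are computed in at most $Cd^2m^2\log^2(2dm)$ operations. A real arithmetic operation, a comparison, and the evaluation of an elementary function or a Bessel zero each count as one.*

*(ii) Let $0<\delta<1$. Draw $N\ge120\,m\log(24m/\delta)$ nodes as in Lemma 3.1, for the space (8). With probability at least $1-\delta$, every $\theta$ supported in $\Lambda$ satisfies*

$$\mathcal E_{\rm gener}\le18\kappa\,\mathcal E_{\rm train}+3\kappa\,m^{-\alpha}\|Y^0\|_p,\tag{15}$$

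*and every minimizer of the loss among these $\theta$ satisfies*

$$\mathcal E_{\rm train}+\mathcal E_{\rm gener}\le Cm^{-\alpha}\|Y^0\|_p.\tag{16}$$

*(iii) The exponent is optimal for the networks (6). For each $m$, there are data with $\|Y^0\|_p=1$ for which every such network with at most $3m$ active indices has $\mathcal E_{\rm gener}\ge cm^{-\alpha}$.*

*Proof* We use Stechkin's inequality (see [8]),

$$\|z-S_mz\|_2\le m^{-\alpha}\|z\|_p.\tag{17}$$

Put $\epsilon_m=m^{-\alpha}\|f\|_p$. Since $\|B\|_2\le1/\tau$, the sequence $\bar v=(I-B)^{-1}f$ is well defined, and $\|\bar v\|_2\le C\|f\|_p$.

(i) If $z$ has at most $m$ nonzero entries, then $\|z\|_1\le m^{1/p^*}\|z\|_p$, with $1/p^*=1/2-\alpha$. With $L=\lambda m$, Lemma 3.5 gives

$$\|(K-K_L)z\|_p\le C_p\lambda^{-1/p^*}\|z\|_p,\qquad\|(K-K_L)z\|_2\le C_2m^{-\alpha}\|z\|_p.\tag{18}$$

The same bounds hold for $B-B_L$ with an extra factor $2$. Fix $\lambda$ so large that $\vartheta_1=\vartheta+2C_p\lambda^{-1/p^*}<1$. Then $\|B_Lv^\ell\|_p\le\vartheta_1\|v^\ell\|_p$. Thresholding does not increase norms, so by induction

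$$\|v^{\ell+1}\|_p\le\|S_mf+B_Lv^\ell\|_p\le\frac{\|f\|_p}{1-\vartheta_1}.\tag{19}$$

By (17)–(19), the two thresholdings and the truncation in one step of (7) each cost at most $C\epsilon_m$ in $\ell^2$. That is, $\|v^{\ell+1}-f-Bv^\ell\|_2\le C\epsilon_m$. Consequently,

$$\|v^{\ell+1}-\bar v\|_2\le\tau^{-1}\|v^\ell-\bar v\|_2+C\epsilon_m.$$

Since $\tau^{-J}\le m^{-\alpha}$, we obtain $\|v^J-\bar v\|_2\le C\epsilon_m$, and so $\|f+Bv^J-v^J\|_2\le C\epsilon_m$. Likewise, $\|S_mf-K_Lv^J\|_p\le C\|f\|_p$, and (17) and (18) give $\|Kv^J+g^J-f\|_2\le C\epsilon_m$. By (12),

$$\|\hat Y(0)-Y^0\|_H+\|\hat Y(T)\|_H\le C\epsilon_m.\tag{20}$$

By Lemma 3.3, the left side equals $\mathcal F$, and $\mathcal G=0$. The error bound follows from (11).

Each step of (7) generates $O(nmL)=O(nm^2)$ entries from (13), and each index is a list of length $O(n)$. Merging equal indices and thresholding, both by sorting, cost $O(n^2m^2\log(2nm))$ operations. There are $O(\log(2m))$ steps, and $n\le d$.

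(ii) Since $\dim V\le12m$, the event (9) has probability at least $1-\delta$. On this event,

$$\mathcal E_{\rm quad}^2\le\tfrac12\big(\|\mathcal R_3\|^2+\|\mathcal R_4\|^2\big)\le\mathcal E_{\rm train}^2$$

for every $\theta$ supported in $\Lambda$. Now (15) follows from (10) and (17).

For (16), it suffices by (9), (15) and minimality to show that $\|\mathcal R_3\|+\|\mathcal R_4\|\le C\epsilon_m$ at $\theta^J$. We have $\|\nabla\Delta^{-1}\Pi\zeta\|\le\|\zeta\|_{H^{-1}}$. So (17) and (20) bound the first two components of both residuals.

For the third components, note that $(I-\Pi)\tilde y^1=0$ and

$$(I-\Pi)\hat y_t(t)=-\frac1T\sum_{k\in\Lambda}(U(t)v^J)_k'\,(I-\Pi)Me_k.$$

Statement 2 of Lemma 3.5 gives $\|(I-\Pi)Me_k\|\le C\omega_k\sqrt{n/L_1}$ for $k\in\Lambda$. Hence

$$\omega_{\min}^{-1}\|(I-\Pi)\hat y_t(t)\|\le\frac{C\omega_\Lambda}{\omega_{\min}\sqrt{L_1}}\|v^J\|_1\le Cm^{-1/2}m^{1/2-\alpha}\|v^J\|_p\le C\epsilon_m.$$

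(iii) Let $\bar v$ have exactly $6m$ nonzero entries, all of modulus one, and put $f=(I-B)\bar v$. Then $0<\|f\|_p\le2(6m)^{1/p}$. If $v$ has at most $3m$ nonzero entries, (12) gives

$$2\,\mathcal E_{\rm gener}\ge\|(I-B)(\bar v-v)\|_2\ge(1-1/\tau)\sqrt{3m}.$$

Dividing by $\|f\|_p$ completes the proof. □

*Remark 3.2* Only the data are assumed to be summable, and nothing is assumed about $y$ or $u$. If $\|Y^0\|_1<\infty$, every $\alpha<\alpha_*(\tau)$ is attained. As $\tau\to\infty$, this range approaches the Monte Carlo exponent $1/2$.

*Remark 3.3* The iteration (7) can be viewed as an adaptive spectral method, and it attains the rate by itself. Part (ii) shows that a collocation loss with a number of nodes independent of $d$ certifies this accuracy, and preserves it when the output weights are retrained. The operation count in (i) does not include drawing the nodes or assembling the loss.

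### 3.4 Extension to Feedforward Tanh Networks

We now return to the architecture used in [13].

**Corollary 3.1** *Let $\tau>1$, and assume one of the following.*

*(a) $\Omega=(0,1)^d$, the control acts on the faces $x_j=1$, $T=2\tau\sqrt d$, and $\mathfrak B:=\sum_k\omega_k|f_k|<\infty$.*

*(b) $\Omega$ is the unit ball with $d\ge3$, $\Gamma_C=\partial\Omega$, and $T=2\tau$. The data are $y^j(x)=\operatorname{Re}\int e^{\mathrm i\xi\cdot x}d\sigma_j(\xi)$ for complex measures $\sigma_0,\sigma_1$ with*

$$\mathfrak B:=|\Omega|^{1/2}\int(1+|\xi|)\,d(|\sigma_0|+|\sigma_1|)<\infty.$$

*Then, for $0<\varepsilon<1/2$, there is a feedforward tanh network $\hat y$ with at most $(d/\varepsilon)^C$ parameters and $\mathcal E_{\rm gener}\le\varepsilon\mathfrak B$. The exponent $C$ depends only on $\tau$.*

*Proof* Normalize $\mathfrak B=1$ and fix $\alpha=\alpha_*(\tau)/2$. It suffices to reach the error $C\varepsilon$. The letter $P$ denotes quantities bounded by $(d/\varepsilon)^C$. By linearity and (11) applied to the zero network, a change of size $\varepsilon$ in $H$ of the data changes $\mathcal E_{\rm gener}$ by at most $3\kappa\varepsilon$.

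*Reduction to polynomially many modes.* In case (a), discard the modes with $\omega_k>1/\varepsilon$, at a cost of at most $\varepsilon$. Then apply Theorem 3.2(i) with $m=\lceil\varepsilon^{-1/\alpha}\rceil$.

In case (b), the norm of $L^2\times L^2$ dominates that of $H$, because $\omega_{\min}\ge1$. Discard the frequencies $|\xi|>1/\varepsilon$, at a cost of at most $\varepsilon$. What remains is an integral, against a measure of mass at most one, of pairs $(w,0)$ and $(0,w)$ with

$$w=|\Omega|^{-1/2}\cos(\xi\cdot x+\phi),\qquad|\xi|\le1/\varepsilon,\qquad\|w\|\le1.$$

As in [2], the mean of $\lceil\varepsilon^{-2}\rceil$ independent samples has mean square error at most $\varepsilon^2$. By linearity, it is enough to treat one such pair.

Choose a basis of spherical harmonics that contains the zonal ones with axis $\xi$ (any axis if $\xi=0$). Then $w$ has only zonal modes. Let $\chi=\min\{1,(1-|x|)d/\varepsilon^2\}$. We have

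$$\chi w\in H_0^1(\Omega),\qquad\|w-\chi w\|\le\varepsilon,\qquad\|\nabla(\chi w)\|\le2d/\varepsilon^2.$$

So discarding the modes with $\omega_k>\bar\omega:=2d/\varepsilon^3$ costs at most $2\varepsilon$. By (5), at most $\bar\omega^2$ zonal modes remain, and hence the truncated datum has $\ell^p$-norm at most $\bar\omega^{2\alpha}$. Apply Theorem 3.2(i) with $m=\lceil\bar\omega^2\varepsilon^{-1/\alpha}\rceil$.

In both cases, (7) changes only radial indices, and by at most $(J+1)L\le P$. By (5) and (19), we have obtained an approximation with error $C\varepsilon$ whose number of modes, frequencies and weights are all at most $P$.

*Replacement by polynomials.* A perturbation $\zeta$ of $\hat y$ changes $\mathcal E_{\rm gener}$ by at most $Cd\,\|\zeta\|_{C^1(\overline{Q_T})}$. It therefore suffices to approximate each $e_k$ and each time factor in $C^2$ to inverse polynomial accuracy. For the time factors, and for the $d$ sines that form $e_k$ on the cube, Taylor polynomials of degree $P$ achieve this.

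On the ball, $e_k=c_k\Psi(x)F(|x|^2)$. Here $\Psi$ is the solid zonal harmonic of degree $\gamma\le P$, which is a polynomial of degree at most $\gamma$ in $\xi\cdot x$ and $|x|^2$, and

$$F(\rho)=\sum_{j\ge0}\frac{(-s^2\rho/4)^j}{j!\,(\mu+1)\cdots(\mu+j)}.$$

Since $F(|x|^2)\ge1/2$ for $|x|\le1/s$, the normalization $\|e_k\|=1$ gives

$$c_k^2\le4(2\gamma+d)s^{2\gamma+d}\le e^P.$$

The addition theorem gives $|\Psi|^2\le d^\gamma/|\partial\Omega|$ on the ball, so $\|\Psi\|_{C^2}\le e^P$ by Markov's inequality for polynomials. The coefficients of $F$ are dominated by those of $\exp(s^2\rho/4)$. Truncating $F$ after polynomially many terms thus gives the required accuracy.

*Conversion to a tanh network.* We now have a polynomial in $(x,t)$ that is evaluated by $P$ additions and multiplications. Each product is a difference of two squares. As $h\to0$,

$$\frac{\tanh(hz)}h\to z,\qquad\frac{\tanh(1+hz)-2\tanh1+\tanh(1-hz)}{h^2\tanh''(1)}\to z^2$$

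in $C^1$ on bounded sets, a standard device [10, 27]. Use the second formula for each square, and the first to pass values between layers. This yields tanh networks of width and depth at most $P$ that converge to the polynomial in $C^1(\overline{Q_T})$ as $h\to0$. □

The corollary is an existence result. It does not bound the weights of the tanh network, and it says nothing about gradient-based training.

## 4 Examples

Two explicit examples explain why the loss and the sampling rule of [13] were modified.

### 4.1 Example 1: A Loss Without the Adjoint Terms

Let $\Omega=(0,1)$, $\Gamma_C=\{1\}$, $T>2$ and $Y^0=0$, so that $u=0$. For a nonzero $G\in C_c^\infty(1,T-1)$, put

$$z(x,t)=G(t+x)-G(t-x).$$

Then $\Box z=0$ and $z(0,t)=0$, and $(z,z_t)$ vanishes at $t=0$ and $t=T$. The trace $z(1,\cdot)$ is not zero, since otherwise $G$ would be $2$-periodic.

Tanh networks approximate $z$ in $C^2$ [27, Theorem 4.1]. Along such a sequence, all residuals of [13] tend to zero uniformly, while $\|u-\hat u\|\to\|z(1,\cdot)\|>0$. Thus inequality (26) of [13], on which Theorem 3.1 of that paper rests, fails. Its derivation applies to $u-\hat u$ a bound that holds for the control of minimal norm but not for an arbitrary control.

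### 4.2 Example 2: Uniform Sampling on the Cube

Let $y^0=2^{d/2}\prod_j\sin(\pi x_j)$ and $y^1=0$, a $d$-dimensional version of the data in the first experiment of [13]. Then $\|Y^0\|_p=1$ for all $p$, so Theorem 3.2 gives a relative error $Cm^{-\alpha}$ in every dimension.

Now take $\tilde Y^0=Y^0$, use $N$ uniformly distributed nodes with equal weights, and set all networks to zero. Then $\mathcal E_{\rm gener}\ge1$, whereas

$$\mathbb E\,\mathcal E_{\rm train}\le N^{-1/2}\sum_j\mathbb E\,|y^0(x_j)|=\sqrt N\,\big(2\sqrt2/\pi\big)^d.$$

For $N\ll(\pi^2/8)^d$, the zero control therefore has a negligible training error.

## 5 Conclusions

Once the optimality condition is included in the loss, the residuals control the distance to the minimal-norm control. On convex domains satisfying the multiplier condition, the constant does not involve the dimension. On the product domains of Sect. 2.2, with $\ell^p$ data and the networks (6), the training and generalization errors decay at an algebraic rate independent of the dimension. In this setting, this answers the questions of [13] on the curse of dimensionality and on the training error.

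The following questions are not settled here.

- The a priori rates use the explicit matrix (13). We do not know whether they hold on general convex domains.
- The exponent $\alpha$ is optimal for the networks (6) on each admissible $\ell^p$ class, but we do not claim that the range $\alpha<\alpha_*(\tau)$ is optimal.
- Gradient-based training of tanh networks, nonlinear equations and the heat equation are not covered.

## References

1. Bardos, C., Lebeau, G., Rauch, J.: Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. SIAM J. Control Optim. **30**, 1024–1065 (1992)
2. Barron, A.R.: Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inf. Theory **39**, 930–945 (1993)
3. Bergh, J., Löfström, J.: Interpolation Spaces. Springer, Berlin (1976)
4. Burman, E., Feizmohammadi, A., Münch, A., Oksanen, L.: Spacetime finite element methods for control problems subject to the wave equation. arXiv:2109.07890 (2021)
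5. Chen, Z., Huang, L.: Barron space representations for elliptic PDEs with homogeneous boundary conditions. arXiv:2508.07559 (2025)
6. Cho, W., Lee, K., Park, N., Rim, D., Welper, G.: Learning low rank neural representations of hyperbolic wave dynamics from data. arXiv:2510.25123 (2025)
7. Cohen, A., Dahmen, W., DeVore, R.: Adaptive wavelet methods II: beyond the elliptic case. Found. Comput. Math. **2**, 203–245 (2002)
8. Cohen, A., DeVore, R.: Approximation of high-dimensional parametric PDEs. Acta Numer. **24**, 1–159 (2015)
9. Cohen, A., Migliorati, G.: Optimal weighted least-squares methods. SMAI J. Comput. Math. **3**, 181–203 (2017)
10. De Ryck, T., Lanthaler, S., Mishra, S.: On the approximation of functions by tanh neural networks. Neural Netw. **143**, 732–750 (2021)
11. Dehman, B., Lebeau, G.: Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time. SIAM J. Control Optim. **48**, 521–550 (2009)
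12. Ervedoza, S., Zuazua, E.: A systematic method for building smooth controls for smooth data. Discrete Contin. Dyn. Syst. Ser. B **14**, 1375–1401 (2010)
13. García-Cervera, C.J., Kessler, M., Periago, F.: Control of partial differential equations via physics-informed neural networks. J. Optim. Theory Appl. **196**, 391–414 (2023)
14. Glowinski, R., Li, C.H., Lions, J.L.: A numerical approach to the exact boundary controllability of the wave equation (I). Jpn. J. Appl. Math. **7**, 1–76 (1990)
15. Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman, Boston (1985)
16. Hardy, G.H., Littlewood, J.E., Pólya, G.: Inequalities, 2nd edn. Cambridge University Press (1952)
17. Komornik, V.: Exact Controllability and Stabilization: The Multiplier Method. Masson, Paris (1994)
18. Kurbanov, M., Phung, M.-N., Tran, M.-B.: Computational control of nonlinear partial differential equations using machine learning. arXiv:2604.22414 (2026)
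19. Lebeau, G., Nodet, M.: Experimental study of the HUM control operator for linear waves. Exp. Math. **19**, 93–120 (2010)
20. Lions, J.L.: Contrôlabilité exacte, perturbations et stabilisation de systèmes distribués, vol. 1. Masson, Paris (1988)
21. Lu, J., Lu, Y., Wang, M.: A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic equations. arXiv:2101.01708 (2021)
22. Meyers, N.G.: An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. Ann. Scuola Norm. Sup. Pisa **17**, 189–206 (1963)
23. Morawetz, C.S.: The decay of solutions of the exterior initial-boundary value problem for the wave equation. Commun. Pure Appl. Math. **14**, 561–568 (1961)
24. Nguyen Gia Hien: Residual-based error control for neural Galerkin reconstruction of minimum-norm wave controls. arXiv:2610.15220 (2026)
25. Nguyen, T.-P., Tran, M.-B., Tu, S.: Neural-spectral and Newton-HUM methods for reconstructing controls of wave equations. arXiv:2606.28029 (2026)
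26. Pichorides, S.K.: On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. Studia Math. **44**, 165–179 (1972)
27. Pinkus, A.: Approximation theory of the MLP model in neural networks. Acta Numer. **8**, 143–195 (1999)
28. Raissi, M., Perdikaris, P., Karniadakis, G.E.: Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. J. Comput. Phys. **378**, 686–707 (2019)
29. Repin, S.: A Posteriori Estimates for Partial Differential Equations. De Gruyter, Berlin (2008)
30. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
31. Watson, G.N.: A Treatise on the Theory of Bessel Functions, 2nd edn. Cambridge University Press (1944)
32. Yu, H., Guo, Y., Ming, P.: Generalization error estimates of machine learning methods for solving high dimensional Schrödinger eigenvalue problems. arXiv:2408.13511 (2024)
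33. Zhang, Z., Liu, S., Alla, A., Darbon, J., Karniadakis, G.E.: PINNs in PDE constrained optimal control problems: direct vs indirect methods. arXiv:2604.04920 (2026)
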